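\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\theoremstyle{definition}
\newtheorem{defin}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\mathrm{Bin}}

\begin{document}
\title{Generalized Superimposed Codes for a Known Number of Defectives: Beating Random Coding with Nested Pools}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study nonadaptive, zero-error identification of exactly $m$ defectives among $N$ subjects, for large $m$. Each test reports the number of defectives in a pool through one fixed quantizer, whose $Q$ levels are chosen by the designer. For $4\leq Q\leq\sqrt m$, we show that there are binary codes of length $O(((m/Q)^{3/2}+m)\log N)$ that can be decoded in polynomial time. In the same range and for $N\geq m^3$, random codes with independent entries need length $\Omega((m^{3/2}/Q)\log N)$, whatever thresholds and pool densities are used. For $N\geq 2m$, a variant of the construction without an efficient decoder attains the optimal order $m\log(N/m)/\log m$ of exact counting with only $m^{1/3}\log^{4/3}m$ levels. Earlier schemes reached this order with about $\sqrt{m\log m}$ levels.
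\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}

In group testing, $m$ defectives hidden among $N$ subjects are to be found by examining pools of subjects~\cite{D43}. A nonadaptive design with $n$ tests gives each subject a binary signature of length $n$, which lists the pools that contain it. When every possible defective set yields its own vector of outcomes, the signatures form a separable superimposed code~\cite{KS64}. If a test only detects the presence of a defective, the shortest such codes have length $m^2\log N$, up to a factor $O(\log m)$, for large $N$~\cite{DR82}. If a test returns the exact number of defectives in the pool, the shortest length is of order $m\log(N/m)/\log m$~\cite{GK00}.

Measurement devices usually lie between these extremes. Emad, Shen and Milenkovic~\cite{ESM11} proposed generalized group testing (GGT), in which the count is compared with two thresholds. They optimized the thresholds for random designs with independent entries under a vanishing error probability, and left the corresponding superimposed codes for later work. The version with $Q$ output levels is known as semiquantitative group testing~\cite{EM14}. The question behind this line of work is how many tests additional levels can save, and how many levels are needed before a device is as useful as an exact counter.

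For zero error and a known value of $m$, De Marco et al.~\cite{DJKRS20} showed that one threshold at $u\leq m/2$, in the gap-free case of Damaschke's model~\cite{Da06}, allows $O(m^2u^{-1/2}\log(N/m))$ tests. The best choice of $u$ gives the exponent $3/2$. Lower bounds for splitting systems, which are related to a threshold at $m/2$, are studied in~\cite{CMM26}. De Marco, Jurdzi\'nski and Kowalski~\cite{DJK21} proved that a window of $O(\sqrt{m\log m})$ consecutive thresholds attains the order of exact counting, and that a single window of width $O(\sqrt m/\log m)$ does not. With the thresholds $1,\ldots,r$ and at most $m$ defectives, $(m/r)^2+m$ tests suffice up to polylogarithmic factors~\cite{KP21}; see also~\cite{KKP21}. All of these schemes need about $\sqrt m$ levels to reach a length that is nearly linear in $m$. Recent results for a small, nonzero error probability can be found in~\cite{HMR26,TMS26}.

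We show that $\sqrt m$ levels are a limitation of random coding and of single windows, but not of the problem itself. We assume that $m$ is known and exceeds an absolute constant, and prove three results.
\begin{itemize}
\item For $2\leq Q\leq\sqrt m$ and $N\geq m^3$, random codes with independent entries need $\Omega((m^{3/2}/Q)\log N)$ tests, for any thresholds and any pool densities (Theorem~\ref{thm:random}).
\item For $4\leq Q\leq\sqrt m$, a quantizer with two windows admits codes with $O(((m/Q)^{3/2}+m)\log N)$ tests and a polynomial-time decoder (Theorem~\ref{thm:efficient}). For $Q\leq m^{1/3}$, this improves on random coding by a factor of order $\sqrt Q$.
\item For $N\geq2m$ and $Q\geq m^{1/3}\log^{4/3}m$, the shortest codes have length $\Theta(m\log(N/m)/\log m)$, as they do for exact counting (Theorem~\ref{thm:optimal} and Corollary~\ref{cor:main}).
\end{itemize}
We do not prove that $(m/Q)^{3/2}$ is optimal for $Q<m^{1/3}$, and for a bounded number of levels we do not improve the order obtained in~\cite{DJKRS20}.

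The gain comes from nested pools. The count of a single random pool fluctuates by about $\sqrt m$, so it falls in a window of width $r$ with probability about $r/\sqrt m$. Along an increasing chain of pools, the count has to pass through the window unless it jumps over it. A chain of $O(\sqrt{m/r})$ pools therefore misses the window with probability only $e^{-\Omega(r)}$. Sweeping through a sequence of sets to reach a prescribed count is the idea behind Knuth's balanced codes~\cite{K86} and Coppersmith's splitting systems~\cite{S02}. Those sweeps move one subject at a time. Ours are short, coarse and random, so that their length does not depend on $N$.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:random} contains the bound for random codes, and Section~\ref{sec:construction} contains the constructions.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Generalized Group Testing}\label{sec:model}

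A code of length $n$ is a binary $n\times N$ matrix. Its columns are the signatures, and its rows are identified with pools $P\subseteq\{1,\ldots,N\}$. The \emph{count} of a pool $P$ for the defective set $\D$ is $|P\cap\D|$. A quantizer is a set $\Theta$ of positive integer thresholds, and the outcome of the test is
\begin{equation}
y=\left|\{\theta\in\Theta:\ \theta\leq|P\cap\D|\}\right|.
\end{equation}
The quantizer has $Q=|\Theta|+1$ levels. Up to the labeling of outcomes, GGT with the parameters $\eta_1,\eta_2$ of~\cite{ESM11} is the case $\Theta=\{\eta_1+1,\eta_2+1\}$.

\begin{defin}
A count $c$ is \emph{resolved} if no other nonnegative integer has the same outcome. It is \emph{critical} if $c+1\in\Theta$, that is, if $c$ and $c+1$ have different outcomes.
\end{defin}

\begin{defin}
A code is \emph{$(\ell\!:\!m)$-separable} if distinct sets with sizes in $[\ell,m]$ have distinct outcome vectors. We write $n(N,m,Q)$ for the least length of an $(m\!:\!m)$-separable code, over all quantizers with at most $Q$ levels.
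\end{defin}

The information-theoretic bounds of~\cite{ESM11} also fix $|\D|=m$, whereas the symmetric codes of that paper allow every size up to $m$. Throughout, $\log$ is taken to base two.

\begin{prop}\label{prop:count}
For $N\geq m$ and any $Q\geq2$,
\begin{equation}
n(N,m,Q)\geq\frac{m\log(N/m)}{\log(m+1)}.
\end{equation}
\end{prop}
\begin{IEEEproof}
A test has at most $m+1$ possible outcomes, and there are at least $(N/m)^m$ defective sets.
\end{IEEEproof}

We use three standard binomial estimates. For $0<p<1$, integers $j,r\geq1$ and $0<\alpha\leq1$,
\begin{align}
P(\Bin(j,p)\geq r)&\leq(ejp/r)^r,\label{eq:tail}\\
P(\Bin(j,p)\geq\alpha j)&\leq2^jp^{\alpha j},\label{eq:many}\\
\max_cP(\Bin(j,p)=c)&\leq\sqrt{\frac{\pi}{8jp(1-p)}}.\label{eq:point}
\end{align}
The first two are union bounds. The third follows by Fourier inversion from $|1-p+pe^{ix}|\leq\exp(-2p(1-p)x^2/\pi^2)$, which holds for $|x|\leq\pi$.

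%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Bounds on the Length of Random Codes}\label{sec:random}

The ensemble considered here contains that of~\cite{ESM11}. The pool density, and even the quantizer, may change from one test to the next. The proof is a weighted second moment argument in the style of~\cite{AP04}. A related unweighted calculation for the binary perceptron appears in~\cite{APZ19}.

\begin{theorem}[Random Codes]\label{thm:random}
Let $m\geq25$, $2\leq Q\leq\sqrt m$ and $N\geq m^3$. For each test $t$, fix a probability $p_t$ and a quantizer with at most $Q$ levels. Let the entries of the code be independent, with those in row $t$ equal to one with probability $p_t$. If
\begin{equation}\label{eq:short}
n\leq\frac{m^{3/2}\ln N}{768\,Q},
\end{equation}
then, with probability at least $1-5N^{-1/12}$, the code is not $(m\!:\!m)$-separable.
\end{theorem}

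\begin{IEEEproof}
Put $s=m-1$. We look for two subjects $x,x'$ and a set $S$ of $s$ other subjects whose count is noncritical in every test that contains exactly one of $x,x'$. The sets $S\cup\{x\}$ and $S\cup\{x'\}$ then have the same outcomes. Rows with $p_t\in\{0,1\}$ never separate two subjects, so we discard them.

Let $\kappa_t(q)$ be the probability that $\Bin(s,q)$ is critical for test $t$. For some sparse pools $\kappa_t(p_t)$ is close to one, so we first move to a nearby density.

\begin{lemma}\label{lem:tilt}
Let $v_t=p_t(1-p_t)$. There is $q_t\in(0,1)$ such that $\kappa_t(q_t)\leq1/2$ and such that
\[
\gamma_t=\frac{4(q_t-p_t)^2}{v_t}+\frac{8\kappa_t(q_t)}{s}
\]
satisfies $v_t\gamma_t\leq48Q/m^{3/2}$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem:tilt}:} We drop the index $t$. There are fewer than $Q$ critical counts, so \eqref{eq:point} gives $\kappa(p)\leq Q/\sqrt{mv}$. If $mv\geq4Q^2$, take $q=p$. Then $\kappa(q)\leq1/2$ and
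\[
v\gamma\leq\frac{8Q\sqrt v}{s\sqrt m}\leq\frac{8Q}{m^{3/2}}.
\]
Suppose that $mv<4Q^2$. Consider the interval of length $2Q/m\leq2/5$ that starts at $p$ and extends to the right if $p\leq1/2$, and to the left otherwise. It lies in $(0,1)$. Since $\int_0^1P(\Bin(s,q)=c)\,dq=1/m$ for $0\leq c\leq s$, the average of $\kappa$ over this interval is at most $1/2$. Choose $q$ in the interval with $\kappa(q)\leq1/2$. Then
\[
v\gamma\leq\frac{16Q^2}{m^2}+\frac{4v}{s}\leq\frac{48Q^2}{m^2}\leq\frac{48Q}{m^{3/2}}.
\]
This proves the lemma.

For $\boldsymbol\xi\in\{0,1\}^s$, let $L_t(\boldsymbol\xi)$ be the likelihood ratio of independent Bernoulli$(q_t)$ entries to independent Bernoulli$(p_t)$ entries. Define
\[
f_t(\boldsymbol\xi)=L_t(\boldsymbol\xi)\,\frac{\mathbf 1\{\xi_1+\cdots+\xi_s\text{ is not critical}\}}{1-\kappa_t(q_t)}.
\]
This function is nonnegative and symmetric, and it has mean one under $p_t$.

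\begin{lemma}\label{lem:corr}
Let $\boldsymbol\xi$ and $\boldsymbol\xi'$ share $j$ entries, with all distinct entries independent and Bernoulli$(p_t)$. Then
\[
\E[f_t(\boldsymbol\xi)f_t(\boldsymbol\xi')]\leq e^{j\gamma_t}.
\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem:corr}:} Write $\kappa=\kappa_t(q_t)$, and let $\E_p$ and $\E_q$ denote expectation under the two densities. Given the shared entries, the conditional mean of $f_t$ is $Lg$. Here $L$ is the likelihood ratio of those $j$ entries, and $g$ is the conditional probability under $q_t$ of a noncritical count, divided by $1-\kappa$. Thus $0\leq g\leq2$ and $\E_p[Lg]=1$. Put
\[
V=\E_p(L-1)^2=\left(1+(q_t-p_t)^2/v_t\right)^j-1.
\]
We have $Lg-1=(L-1)+L(g-1)$, $L^2\leq2L+(L-1)^2$ and $(g-1)^2\leq1$. Therefore
\begin{align*}
\E[f_t(\boldsymbol\xi)f_t(\boldsymbol\xi')]&=1+\E_p(Lg-1)^2\\
&\leq1+2V+2\,\E_p[L^2(g-1)^2]\\
&\leq1+4V+4\,\E_q(g-1)^2.
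\end{align*}
Conditioning a symmetric function of $s$ i.i.d.\ variables on $j$ of them retains at most a fraction $j/s$ of its variance (cf.~\cite{DKS01}). Indeed, it retains the fraction $\binom ji/\binom si\leq j/s$ of the variance of the part of order $i\geq1$ in the Hoeffding decomposition. Hence
\[
\E_q(g-1)^2\leq\frac js\cdot\frac{\kappa}{1-\kappa}\leq\frac{2\kappa j}{s}.
\]
The lemma follows from $1+4V+8\kappa j/s\leq(1+V)^4e^{8\kappa j/s}$.

Now set aside $\lfloor N/4\rfloor$ disjoint pairs of subjects. From the other subjects, form $s$ disjoint classes of size $b=\lfloor N/(2m)\rfloor\geq N/(4m)$. For a pair, let $T$ be the set of tests that contain exactly one of its members, and let $\Gamma=\sum_{t\in T}\gamma_t$. By Lemma~\ref{lem:tilt} and \eqref{eq:short},
\[
\E\Gamma=\sum_t2v_t\gamma_t\leq\frac{96nQ}{m^{3/2}}\leq\frac{\ln N}{8}.
\]
The pairs are independent. By Markov's inequality, some pair $\{x,x'\}$ has $\Gamma\leq(\ln N)/4$, except with probability $2^{-\lfloor N/4\rfloor}\leq N^{-1/12}$. Condition on the signatures of all the pairs, and fix such a pair.

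Let $S$ range over the $b^s$ sets that contain one subject from each class. Let $\boldsymbol\xi_{t,S}$ be the restriction of row $t$ to $S$, and put
\[
X=\sum_S\prod_{t\in T}f_t(\boldsymbol\xi_{t,S}).
\]
Then $\E X=b^s$. Two independent uniform choices of $S$ have $\Bin(s,1/b)$ subjects in common. By Lemma~\ref{lem:corr} and the independence of the rows,
\[
\frac{\E X^2}{(\E X)^2}\leq\left(1+\frac{e^\Gamma-1}{b}\right)^{s}\leq e^{4m^2N^{-3/4}}\leq e^{4N^{-1/12}}.
\]
Thus $P(X>0)\geq1-4N^{-1/12}$. When $X>0$, some $S$ has a noncritical count in every test of $T$, as required.
\end{IEEEproof}

\begin{remark}
For GGT, where $Q=3$, the theorem shows that the random ensemble of~\cite{ESM11} needs $\Omega(m^{3/2}\log N)$ tests for zero error when $N\geq m^3$. This matches the order achieved in~\cite{DJKRS20}. More generally, for $N\geq m^3$, codes with independent entries can reach length $O(m\log N)$ only if $Q=\Omega(\sqrt m)$.
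\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Construction of Generalized Superimposed Codes}\label{sec:construction}

In this section $m\geq m_0$, where $m_0$ is a sufficiently large absolute constant, and $N\geq m$. All implied constants are absolute. For an integer $1\leq r\leq\sqrt m$, put
\[
u=\lceil m/2\rceil,\qquad\ell=m-\sqrt{mr},
\]
and use the quantizer
\begin{equation}
\Theta_r=\{1,\ldots,r\}\cup\{u,u+1,\ldots,u+r\}.
\end{equation}
It has $2r+2$ levels. It resolves the counts $0,\ldots,r-1$, which form the \emph{lower window}, and the counts $u,\ldots,u+r-1$, which form the \emph{middle window}.

Each code has two parts. Sparse pools, read in the lower window, determine $\D$ up to $O(m/r)$ subjects. Nested dense pools, read in the middle window, settle the rest.

\subsection{Chains of Nested Pools}

\begin{prop}\label{prop:chain}
Let $k=\lceil256m/r\rceil$. There is a family of $O((m/r)^{3/2}\log N)$ pools with the following property. For every set $\D$ with $\ell\leq|\D|\leq m$, and every nonzero $\boldsymbol\delta\in\mathbb R^N$ with at most $k$ nonzero entries, some pool $P$ of the family has a resolved count for $\D$ and satisfies $\sum_{i\in P}\delta_i\neq0$.
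\end{prop}

\begin{IEEEproof}
Fix an absolute constant $a\geq2$ so large that
\begin{equation}\label{eq:a}
2e^{-2(a-1)^2r}+(e/a)^r\leq e^{-64r}\quad\text{for all }r\geq1.
\end{equation}
Put $\rho=a\sqrt{r/m}$ and $J=\lceil2a^2\sqrt{m/r}\rceil$. Since $\rho\leq am^{-1/4}$, we may take $m_0$ so large that $\rho\leq10^{-5}$ and $u+r\leq\ell$. Define
\[
\tau_j=\frac12-\rho+\frac{2\rho j}{J},\qquad0\leq j\leq J.
\]
The spacing $h=2\rho/J$ of these points is at most $r/(am)$.

A \emph{random chain} is obtained by giving every subject $i$ an independent uniform label $U_i\in[0,1]$ and forming the $J+1$ nested pools
\[
P_j=\{i:\ U_i\leq\tau_j\}.
\]
We say that the chain \emph{misses} $\D$ if none of its pools has a count in the middle window.

\begin{lemma}\label{lem:miss}
If $\ell\leq|\D|\leq m$, a random chain misses $\D$ with probability at most $e^{-64r}$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem:miss}:} Let $d=|\D|$, and let $V_1<\cdots<V_d$ be the ordered labels of the defectives. The count of $P_j$ is in the middle window exactly when $V_u\leq\tau_j<V_{u+r}$. Such a $j$ exists if $\tau_0\leq V_u\leq\tau_J$ and $V_{u+r}-V_u>h$.

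If $V_u<\tau_0$, the count of $P_0$ is at least $m/2$, while its mean is at most $m/2-a\sqrt{mr}$. If $V_u>\tau_J$, the count of $P_J$ is less than $m/2$, while its mean is at least $m/2+(a-1)\sqrt{mr}$. By Hoeffding's inequality, each of these events has probability at most $e^{-2(a-1)^2r}$.

Uniform spacings are exchangeable, so $V_{u+r}-V_u$ has the same law as $V_r$. By \eqref{eq:tail},
\[
P(V_{u+r}-V_u\leq h)=P(\Bin(d,h)\geq r)\leq(e/a)^r.
\]
The lemma now follows from \eqref{eq:a}.

Which pool of a chain lands in the window depends on $\D$. We therefore need chains in which \emph{every} pool is informative. Call a chain \emph{good} for a unit vector $\boldsymbol\delta\in\mathbb R^N$ if
\[
\Big|\sum_{i\in P_j}\delta_i\Big|\geq\frac1{16}\qquad\text{for all }0\leq j\leq J.
\]

\begin{lemma}\label{lem:good}
For every unit vector $\boldsymbol\delta$, a random chain is good with probability at least $1/16$.
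\end{lemma}

\emph{Proof of Lemma~\ref{lem:good}:} Changing the sign of $\boldsymbol\delta$ if necessary, assume that $\sigma=\sum_i\delta_i\geq0$. For $0\leq\tau<1$, put
\[
Z(\tau)=\sum_i\delta_i\left(1-\frac{\mathbf 1\{U_i>\tau\}}{1-\tau}\right).
\]
The summands are independent martingales in $\tau$ with mean zero, and $\E Z(\tau)^2=\tau/(1-\tau)$. Moreover,
\begin{equation}\label{eq:poolsum}
\sum_{i\in P_j}\delta_i=(1-\tau_j)Z(\tau_j)+\tau_j\sigma.
\end{equation}

The variable $Z(1/2)$ is a sum of the $\delta_i$ with independent uniform signs. Its second moment is one and its fourth moment is at most three. The Paley--Zygmund inequality gives $P(|Z(1/2)|\geq1/2)\geq3/16$, and by symmetry
\[
P(Z(1/2)\geq1/2)\geq3/32.
\]
Next, $\E(Z(\tau_J)-Z(\tau_0))^2=8\rho/(1-4\rho^2)$. By Doob's maximal inequality, $|Z(\tau)-Z(\tau_0)|\leq1/8$ for all $\tau\in\{\tau_0,\ldots,\tau_J\}\cup\{1/2\}$, except with probability at most
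\[
\frac{512\rho}{1-4\rho^2}\leq\frac1{32}.
\]
Thus, with probability at least $1/16$, we have $Z(\tau_j)\geq1/4$ for every $j$. Since $1-\tau_j\geq1/4$, the lemma follows from \eqref{eq:poolsum}.

Take $M$ independent random chains. By Lemma~\ref{lem:miss} and \eqref{eq:many}, the probability that at least $M/32$ of them miss a given $\D$ is at most $2^Me^{-2rM}\leq e^{-rM}$. There are at most $N^m$ choices of $\D$.

For each set of $\min(k,N)$ coordinates, choose a net of mesh $1/(32\sqrt k)$ in the unit sphere of the vectors supported on that set. By the usual volume bound, each net can be chosen with at most $(96\sqrt k)^k$ points. By Lemma~\ref{lem:good} and the Chernoff bound, the probability that fewer than $M/32$ chains are good for a given net point is at most $e^{-M/128}$.

Since $k\leq257m/r$, a suitable $M=O((m/r)\log N)$ gives
\[
N^me^{-rM}+N^k(96\sqrt k)^ke^{-M/128}<1.
\]
Fix $M$ chains for which none of these events occurs. They contain $M(J+1)=O((m/r)^{3/2}\log N)$ pools.

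Let $\D$ and $\boldsymbol\delta$ be as in the statement, with $\|\boldsymbol\delta\|_2=1$. There is a net point $\boldsymbol\delta'$ with $\|\boldsymbol\delta-\boldsymbol\delta'\|_1\leq1/32$. At least $M/32$ chains are good for $\boldsymbol\delta'$, and fewer than $M/32$ miss $\D$. Choose a good chain that does not miss $\D$. One of its pools $P$ has a resolved count, and $|\sum_{i\in P}\delta_i|\geq1/16-1/32>0$.
\end{IEEEproof}

\subsection{Codes with Efficient Decoding}

The first part of the next code is a standard expander~\cite{SS96}, which we decode by peeling. Expanders have been used with saturating counts before, for instance in the two-round scheme of~\cite{CGM21}.

\begin{theorem}[Efficient Decoding]\label{thm:efficient}
For $m\geq m_0$, $N\geq m$ and $1\leq r\leq\sqrt m$, the quantizer $\Theta_r$ admits an $(\ell\!:\!m)$-separable code of length
\begin{equation}
n=O\left(\left[(m/r)^{3/2}+m\right]\log N\right).
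\end{equation}
Given the code, the defective set can be recovered from the outcomes in time polynomial in $N$.
\end{theorem}

\begin{IEEEproof}
Let $w=\lceil\log N\rceil+2$. Form $w$ blocks of $512m$ pools each, and place every subject in one uniformly random pool of each block, independently.

Consider a set $T$ of $t\leq2m$ subjects, and reveal its $tw$ placements one at a time. Each placement repeats a pool already used by $T$ with conditional probability at most $1/256$. Hence more than $tw/4$ repetitions occur with probability at most $2^{tw}256^{-tw/4}=2^{-tw}$. Since $\sum_{t\geq1}N^t2^{-tw}<1$, we can fix the placements so that
\begin{equation}\label{eq:expand}
\text{every $T$ with $|T|\leq2m$ meets at least $\tfrac34w|T|$ pools.}
\end{equation}
The code consists of these $O(m\log N)$ sparse pools and the pools of Proposition~\ref{prop:chain}. Decoding takes three steps.

\emph{Step 1.} Declare every member of a sparse pool with count zero to be nondefective. Fewer than $2m$ subjects remain undecided. Otherwise, by \eqref{eq:expand}, some $2m$ of them would meet at least $3mw/2$ sparse pools, all with positive counts, whereas $\D$ meets at most $mw$.

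\emph{Step 2.} While some sparse pool has a count below $r$ and contains exactly one undecided subject, decide that subject. To do so, subtract from the count the number of defectives already identified in the pool. The count is resolved, so every decision is correct.

Let $T$ be the undecided set when this process stops. By \eqref{eq:expand}, at least $w|T|/2$ sparse pools contain exactly one member of $T$. All of them have counts at least $r$. At most $mw/r$ sparse pools have such counts, so $|T|\leq2m/r\leq k$.

\emph{Step 3.} Each chain pool with a resolved count gives a linear equation for the restriction of the indicator vector of $\D$ to $T$. The difference of two real solutions is supported on $T$ and sums to zero over all these pools. By Proposition~\ref{prop:chain}, this difference is zero. Gaussian elimination therefore recovers $\D$.
\end{IEEEproof}

\subsection{Codes that Meet the Counting Bound}

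To gain the last logarithmic factor, we replace the expander by random pools whose counts spread over the lower window. This is the usual random construction for coin weighing (cf.~\cite{GK00}), but it only has to separate sets that are far apart.

\begin{theorem}[Upper Bound]\label{thm:optimal}
For $m\geq m_0$, $N\geq m$ and $1\leq r\leq\sqrt m$, the quantizer $\Theta_r$ admits an $(\ell\!:\!m)$-separable code of length
\begin{equation}\label{eq:optimal}
n=O\left(\Big(\frac mr\Big)^{3/2}\log N+\frac{m\log(eN/m)}{\log(2r)}\right).
\end{equation}
\end{theorem}

\begin{IEEEproof}
For $r<2^{12}$, the claim follows from Theorem~\ref{thm:efficient}. Let $r\geq2^{12}$, and put
\[
\Lambda=\ln\frac{eN}{m},\qquad p=\frac r{8m},\qquad n_1=\left\lceil\frac{96m\Lambda}{\ln r}\right\rceil.
\]
Take $n_1$ pools with independent Bernoulli$(p)$ entries. We show that, with positive probability, both of the following hold.
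\begin{enumerate}
\item[(i)] For every set of at most $m$ subjects, fewer than $n_1/4$ of the pools have count at least $r$.
\item[(ii)] For all disjoint sets $A,A'$ with $128m/r\leq\max(|A|,|A'|)\leq m$, more than $n_1/4$ of the pools have different counts for $A$ and $A'$.
\end{enumerate}

By \eqref{eq:tail}, a pool has count at least $r$ with probability at most $(e/8)^r\leq2^{-r}$. By \eqref{eq:many}, a given set violates (i) with probability at most
\[
2^{n_1-rn_1/4}\leq2^{-rn_1/8}\leq e^{-2m\Lambda}.
\]
There are at most $e^{m\Lambda}$ sets, so (i) fails with probability at most $e^{-m}$.

For (ii), let $j=\max(|A|,|A'|)$, so that $jp\geq16$. Condition on the count of the smaller set. By \eqref{eq:point}, the two counts agree with probability at most $(jp)^{-1/2}$. By \eqref{eq:many}, the pair violates (ii) with probability at most
\[
2^{n_1}(jp)^{-3n_1/8}\leq(jp)^{-n_1/8}.
\]
We claim that
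\begin{equation}\label{eq:claim}
\frac{n_1}{8}\ln(jp)\geq3j\ln\frac{eN}{j}.
\end{equation}
The right side is increasing in $j$. If $j\geq m/\sqrt r$, it is at most $3m\Lambda$. In this case $\ln(jp)\geq\ln(\sqrt r/8)\geq(\ln r)/4$, which gives \eqref{eq:claim}. If $j<m/\sqrt r$, the right side is at most
\[
\frac{3m}{\sqrt r}\left(\Lambda+\frac{\ln r}{2}\right)\leq\frac{3m\Lambda\ln r}{\sqrt r}.
\]
The left side is at least $n_1/4\geq24m\Lambda/\ln r$, and \eqref{eq:claim} follows from $8\sqrt r\geq\ln^2r$.

There are at most $(eN/j)^{2j}$ pairs for each $j$. By \eqref{eq:claim}, property (ii) fails with probability at most $\sum_{j\geq128}e^{-j}$. Hence we can fix pools that satisfy (i) and (ii). Append the pools of Proposition~\ref{prop:chain}. The resulting length satisfies \eqref{eq:optimal}.

Let $\D\neq\D'$ have sizes in $[\ell,m]$, and put $A=\D\setminus\D'$ and $A'=\D'\setminus\D$. If $\max(|A|,|A'|)\geq128m/r$, then (i) and (ii) give a pool whose count for $\D$ is resolved and differs from its count for $\D'$. Otherwise, the difference of the indicator vectors of $\D$ and $\D'$ has at most $k$ nonzero entries, and Proposition~\ref{prop:chain} gives such a pool. In both cases the outcomes differ.
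\end{IEEEproof}

\begin{cor}\label{cor:main}
Let $m\geq m_0$ and $N\geq2m$. For $4\leq Q\leq\sqrt m$,
\[
n(N,m,Q)=O\left(\Big(\frac mQ\Big)^{3/2}\log N+\frac{m\log(N/m)}{\log Q}\right).
\]
For every $Q\geq m^{1/3}\log^{4/3}m$,
\[
n(N,m,Q)=\Theta\left(\frac{m\log(N/m)}{\log m}\right).
\]
\end{cor}

\begin{IEEEproof}
For the first claim, apply Theorem~\ref{thm:optimal} with $r=\lfloor Q/2\rfloor-1\geq Q/5$.

For the second, take $r=\lfloor\frac14m^{1/3}\log^{4/3}m\rfloor$. When $m_0$ is large, $r\leq\sqrt m$ and $2r+2\leq Q$. The first term of \eqref{eq:optimal} is $O(m\log N/\log^2m)$, and $\log N\leq2\log m\cdot\log(N/m)$. Both terms are therefore of the claimed order. Proposition~\ref{prop:count} gives the matching lower bound.
\end{IEEEproof}

\begin{remark}
For $Q=\lceil m^{1/3}\rceil$ and $N\geq m^3$, codes with independent entries need $\Omega(m^{7/6}\log N)$ tests by Theorem~\ref{thm:random}. Theorem~\ref{thm:efficient} uses $O(m\log N)$ tests and decodes efficiently. Corollary~\ref{cor:main} does not conflict with the lower bound of~\cite{DJK21}, which concerns a single window. Here the lower window supplies the logarithmic amount of information per test, and the middle window separates sets that are nearly equal.
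\end{remark}

\begin{remark}
The constructions need the number of defectives only to within $\sqrt{mr}$, but they do not cover all sizes up to $m$. They are probabilistic, and the constants have not been optimized. It remains open whether fewer than $m^{1/3-\varepsilon}$ levels can give a length that is nearly linear in $m$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{D43} R. Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol. 14, pp. 436--440, 1943.

\bibitem{KS64} W. Kautz and R. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 10, pp. 363--377, 1964.

\bibitem{DR82} A. G. D'yachkov and V. V. Rykov, ``Bounds on the length of disjunctive codes,'' \emph{Probl. Peredachi Inf.}, vol. 18, no. 3, pp. 7--13, 1982.

\bibitem{GK00} V. Grebinski and G. Kucherov, ``Optimal reconstruction of graphs under the additive model,'' \emph{Algorithmica}, vol. 28, pp. 104--124, 2000.

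\bibitem{ESM11} A. Emad, J. Shen, and O. Milenkovic, ``Symmetric group testing and superimposed codes,'' in \emph{Proc. IEEE Inf. Theory Workshop}, 2011, pp. 20--24.

\bibitem{EM14} A. Emad and O. Milenkovic, ``Semiquantitative group testing,'' \emph{IEEE Trans. Inf. Theory}, vol. 60, no. 8, pp. 4614--4636, 2014.

\bibitem{DJKRS20} G. De Marco, T. Jurdzi\'nski, D. R. Kowalski, M. R\'o\.za\'nski, and G. Stachowiak, ``Subquadratic non-adaptive threshold group testing,'' \emph{J. Comput. Syst. Sci.}, vol. 111, pp. 42--56, 2020.

\bibitem{Da06} P. Damaschke, ``Threshold group testing,'' in \emph{General Theory of Information Transfer and Combinatorics}, LNCS 4123, 2006, pp. 707--718.

\bibitem{CMM26} F. Chung, N. Matsumoto, and A. Mazumdar, ``Lower bound on the size of splitting systems,'' arXiv:2611.11126, 2026.

\bibitem{DJK21} G. De Marco, T. Jurdzi\'nski, and D. R. Kowalski, ``Optimal channel utilization with limited feedback,'' \emph{J. Comput. Syst. Sci.}, vol. 119, 2021.

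\bibitem{KP21} D. R. Kowalski and D. Pajak, ``Efficient deterministic quantitative group testing for precise information retrieval,'' arXiv:2112.02427, 2021.

\bibitem{KKP21} M. Klonowski, D. R. Kowalski, and D. Pajak, ``Generalized framework for group testing: Queries, feedbacks and adversaries,'' arXiv:2112.01340, 2021.

\bibitem{HMR26} R. van der Hofstad, N. M\"uller, and C. Riddlesden, ``An information-theoretic analysis of threshold group testing,'' arXiv:2606.11353, 2026.

\bibitem{TMS26} T.-K. Tran, D. McMorrow, and J. Scarlett, ``Group testing with selectable thresholds,'' arXiv:2607.14448, 2026.

\bibitem{K86} D. E. Knuth, ``Efficient balanced codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 32, no. 1, pp. 51--53, 1986.

\bibitem{S02} D. R. Stinson, ``Some baby-step giant-step algorithms for the low Hamming weight discrete logarithm problem,'' \emph{Math. Comp.}, vol. 71, pp. 379--391, 2002.

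\bibitem{AP04} D. Achlioptas and Y. Peres, ``The threshold for random $k$-SAT is $2^k\log2-O(k)$,'' \emph{J. Amer. Math. Soc.}, vol. 17, pp. 947--973, 2004.

\bibitem{APZ19} B. Aubin, W. Perkins, and L. Zdeborov\'a, ``Storage capacity in symmetric binary perceptrons,'' \emph{J. Phys. A}, vol. 52, 294003, 2019.

\bibitem{DKS01} A. Dembo, A. Kagan, and L. A. Shepp, ``Remarks on the maximum correlation coefficient,'' \emph{Bernoulli}, vol. 7, pp. 343--350, 2001.

\bibitem{SS96} M. Sipser and D. A. Spielman, ``Expander codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 42, no. 6, pp. 1710--1722, 1996.

\bibitem{CGM21} M. Cheraghchi, R. Gabrys, and O. Milenkovic, ``Semiquantitative group testing in at most two rounds,'' arXiv:2102.04519, 2021.

\end{thebibliography}

\end{document}
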